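# Robust memory manifolds from a single Gaussian estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can and Krishnamurthy found that a random recurrent network with binary gates supports manifolds of marginally stable fixed points for gains $1<g\lessapprox3.27$. Their derivation rests on dynamical mean-field theory and non-Hermitian random matrix theory. We give an elementary proof that replaces both by one fact: a Gaussian matrix obeys the law of large numbers uniformly on a low-dimensional subspace built from its own outputs. Placing the trajectory in this subspace gives the fixed point, and placing powers of the Jacobian in it gives stability. As in the original derivation, the split into frozen and active neurons is held fixed during relaxation. We also construct trajectories of the fully gated network for which this is exact.

**Teaser.** One concentration bound explains why frozen neurons bring a random network to rest on a continuum of states.

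## I. Introduction

A network can remember a continuous quantity if its resting states form a continuum. Displacements along the continuum must persist, while all others must decay. Most models secure this through a symmetry or a tuned parameter. Can and Krishnamurthy [1] proposed a mechanism that needs neither, which they named *frozen stabilisation*. Gates halt some of the neurons, and the constant input from these neurons brings the others to rest. The halted activities then serve as coordinates on a manifold of memories.

That static input can suppress chaos is a familiar prediction of mean-field theory [2,3]. The argument of [1] combines such a theory with a random-matrix formula for the Jacobian spectrum. Both ingredients are imported from [4], where they are obtained by path-integral and non-Hermitian random-matrix techniques. The existence of a fixed point with Gaussian statistics is assumed, and its dependence on the couplings is neglected in the spectral calculation.

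Here we obtain both ingredients from Bernstein's inequality. The dynamics and its linearisation use the coupling matrix only by multiplying vectors, and each new direction returns a fresh Gaussian vector. This accounts for the dependence exactly and reduces the stability bound to a few lines.

Reference [1] contains no formal theorem, so we begin by stating its central result precisely. It also predicts, by analogy and simulation, that generic trajectories settle even while their gates switch. That prediction is not derived there, and we do not prove it.

## II. Memory manifolds in the gated network

### A. The range of marginal stability

The network is
$$\dot h=\Theta(Wh)\odot[-h+J\phi(h)],\qquad \phi(x)=\tanh(gx),\tag{1}$$
where $g>0$, $\Theta$ is the step function, and $J,W$ are independent $N\times N$ matrices with i.i.d. $\mathcal N(0,1/N)$ entries. A gate pattern splits the neurons into $N_{\rm a}$ active and $N_{\rm f}$ frozen ones, which obey
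$$\dot h^{\rm a}=-h^{\rm a}+J^{\rm a}\phi(h^{\rm a})+J^{\rm f}\phi(h^{\rm f}),\qquad \dot h^{\rm f}=0.\tag{2}$$
The active Jacobian is $\mathcal D_{\rm a}=-I+J^{\rm a}[\phi'(h^{\rm a})]$, where $[x]$ is the diagonal matrix with diagonal $x$. We write $|\cdot|$ for Euclidean and operator norms.

Fix a split and a frozen state for each $N$, with
$$N_{\rm a}/N\to\mu\in(0,1),\qquad |\phi(h^{\rm f})|^2/N\to b>0.$$
Put $C_f(q)=\mathbb E f(\sqrt q\,Z)^2$ for a standard Gaussian $Z$, and $S(q)=b+\mu C_\phi(q)$. Define $\Delta,\rho>0$ by
$$\Delta=S(\Delta),\qquad \rho^2=\mu\,C_{\phi'}(\Delta).\tag{3}$$
The solution is unique because $S(q)/q$ decreases strictly from $\infty$ to $0$. Since $C_{\phi'}$ is decreasing, $\rho<1$ says that the variance $b$ of the static input exceeds a critical value.

Following [1], call the frozen population *typical* if it has the same $\mathcal N(0,\Delta)$ statistics as the active one. Then $b=(1-\mu)C_\phi(\Delta)$, so $\Delta=C_\phi(\Delta)$.

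Probabilities of at least $1-e^{-\kappa N}$, for some $\kappa>0$ and all large $N$, are called *overwhelming*.

**Theorem.**

**(a) Relaxation.** Let $\rho<\theta<1$. Let $h^{\rm a}(0)$ have i.i.d. $\mathcal N(0,q_0)$ entries independent of $J$, for any fixed $q_0\ge0$. With overwhelming probability, (2) converges exponentially to a fixed point $h_*$ at which the spectrum of $\mathcal D_{\rm a}$ lies in $|\lambda+1|\le\theta$. The empirical distribution of $h_*^{\rm a}$ tends to $\mathcal N(0,\Delta)$ in probability.

**(b) Manifold.** On the same event, the fixed points near $h_*$ form a locally attracting analytic manifold of dimension $N_{\rm f}$. At each of them the Jacobian has $N_{\rm f}$ zero modes, which span the tangent space, and $N_{\rm a}$ eigenvalues with negative real part.

**(c) Sharpness.** For any value of $\rho$, draw $h^{\rm a}$ with i.i.d. $\mathcal N(0,\Delta)$ entries, and draw $J$ conditioned on $h$ being a fixed point of (2). The largest real part of the spectrum of $\mathcal D_{\rm a}$ tends to $\rho-1$ in probability. In particular, these mean-field fixed points are unstable when $\rho>1$.

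**(d) Range.** Typical frozen populations exist exactly when $g>1$. For them, $\rho$ increases continuously and strictly with $g$, from $\sqrt\mu$ to $\infty$. Thus $\rho<1$ exactly on an interval $1<g<g_c(\mu)$.

**(e) Gates.** The statements about fixed points hold for (1), conditionally on the gates at the fixed point reproducing the split. Without any conditioning, if $1<g<g_c(1/2)$, then with probability tending to one (1) has a trajectory converging to such a manifold, of dimension $N/2+o(N)$.

The numerical value of the threshold is $g_c(1/2)\approx3.27$ [1].

### B. Mechanism of the proof

We follow a vector whose image under the couplings is $h^{\rm a}$. Append an independent Gaussian column to $(J^{\rm a},J^{\rm f})$, obtaining an $N_{\rm a}\times(N+1)$ matrix $B$ with i.i.d. $\mathcal N(0,1/N)$ entries. On $\mathbb R^{N+1}$ consider
$$\dot c=-c+\Phi(c),\qquad \Phi(c)=\big(\phi(Bc),\phi(h^{\rm f}),0\big),\qquad c(0)=\sqrt{Nq_0}\,e_{N+1}.\tag{4}$$
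Then $h^{\rm a}=Bc$ solves (2) with the required initial law.

Write $\langle v,w\rangle=v\cdot w/N$ and $\|v\|=|v|/\sqrt N$. Since $\|\Phi\|\le1$, the trajectory satisfies $\|c(t)\|\le R-1$, where $R=2+\sqrt{q_0}$. With overwhelming probability $|B|\le3$, and then $\Phi$ and its derivative $D\Phi$ have Euclidean Lipschitz constants independent of $N$.

We will show that, in the directions that matter, $D\Phi(c)$ stretches lengths by at most about $\rho$ once $\|c\|^2$ is near $\Delta$.

## III. Mean-field theory as a property of probed subspaces

### A. A uniform law of large numbers

A *probe* is a sequence of at most $N^{3/4}$ vectors, each a measurable function of the images under $B$ of its predecessors. Let $(Z_c,Z_w)$ be a centred Gaussian pair whose covariance matrix is the Gram matrix of $c,w$ under $\langle\cdot,\cdot\rangle$.

**Lemma 1.** Fix $\epsilon>0$ and a smooth $\psi$ with $|\psi|+|\nabla\psi|\le C(1+x^2+y^2)$. Let $V$ be the span of a probe. With overwhelming probability, with constants independent of the probe,
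$$\Big|\frac1{N_{\rm a}}\sum_i\psi\big((Bc)_i,(Bw)_i\big)-\mathbb E\psi(Z_c,Z_w)\Big|\le\epsilon$$
for all $c,w\in V$ with $\|c\|,\|w\|\le R$.

*Proof.* Apply Gram–Schmidt, adding new directions where needed, to obtain a probe $v_1,\dots,v_K$ that is orthonormal for $\langle\cdot,\cdot\rangle$, with $K=\lfloor N^{3/4}\rfloor$. A Gaussian matrix acts independently on orthogonal subspaces. By induction, given $Bv_1,\dots,Bv_{j-1}$, the vector $v_j$ is determined and $B$ retains its original law on the orthogonal complement of $v_1,\dots,v_{j-1}$. Hence the $Bv_j$ are independent standard Gaussian vectors.

In this basis the summands are $\psi(\xi_i\cdot y,\xi_i\cdot y')$, with $|y|,|y'|\le R$ and i.i.d. standard Gaussian $\xi_i\in\mathbb R^K$. For fixed $y,y'$, Bernstein's inequality gives error at most $\epsilon/2$ with overwhelming probability. Take a union bound over an $N^{-2}$-net, which has $e^{O(K\log N)}=e^{o(N)}$ points. With overwhelming probability all $|\xi_i|\le\sqrt N$. The error is then $O(N^{3/2})$-Lipschitz in $(y,y')$, so the bound extends from the net. ∎

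We use two choices, $\psi=\phi(x)\phi(y)$ and $\psi=\phi'(x)^2y^2$. For $c,c',w\in V$ with $\|c\|,\|c'\|\le R$, they give
$$\big|\langle\Phi(c),\Phi(c')\rangle-b-\mu\,\mathbb E\phi(Z_c)\phi(Z_{c'})\big|\le\epsilon,\tag{5}$$
$$|D\Phi(c)w|^2\le\big(\mu\,C_{\phi'}(\|c\|^2)+\epsilon\big)|w|^2.\tag{6}$$
For (6), scale to $\|w\|=1$ and use $\mathbb E[\phi'(Z_c)^2Z_w^2]\le\mathbb E\phi'(Z_c)^2\,\mathbb EZ_w^2$. This holds because $\phi'(Z_c)^2$ decreases with $|Z_c|$, whereas $\mathbb E[Z_w^2\mid Z_c]$ is nondecreasing in $|Z_c|$.

Given $r>\rho$, we can therefore choose $\delta\in(0,1)$ and $\epsilon$ so that
$$|D\Phi(c)w|\le r|w|\quad\text{whenever } c,w\in V,\ \ \big|\|c\|^2-\Delta\big|\le\delta.\tag{7}$$

### B. Powers of the Jacobian

Although (7) concerns only a small subspace, it controls the whole spectrum. Put $k=\lceil\log^2N\rceil$.

**Lemma 2.** Let $\bar c$ be the last vector of a probe of length $o(N^{3/4})$, and let $M=D\Phi(\bar c)$. With overwhelming probability, if $\big|\|\bar c\|^2-\Delta\big|\le\delta$, then
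$$|M^i|\le\sqrt{N+1}\;r^i\qquad(0\le i\le k).\tag{8}$$
In particular, $M$ then has spectral radius at most $|M^k|^{1/k}\le r+o(1)$.

*Proof.* The vector $Mw=([\phi'(B\bar c)]Bw,0,0)$ is determined by $B\bar c$ and $Bw$. For each coordinate vector $e_j$, we may therefore continue the probe with $e_j,Me_j,\dots,M^{k-1}e_j$. Then (7) gives $|M^ie_j|\le r^i$. Take a union bound over $j$ and sum the squared column norms. ∎

## IV. Relaxation to a fixed point

We now prove (a). Fix $\rho<r<r'<\theta$, take $\delta$ from (7), and put $T=\log^2N$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$.

Taylor's method for solving (4) is a probe of length $o(N^{3/4})$. For $t\le T$, its span contains $c(t)$ and $\dot c(t)$ up to negligible errors, and its last vector $\bar c$ is negligibly far from $c(T)$. Appendix B checks this. Thus (5) and (7) apply along the trajectory, the latter with a negligible additive error.

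### A. The variance settles

Put $\eta=(1-\rho^2)\delta/8$ and $q=\Delta+\eta$. Take $\epsilon<\min\{b,\eta,(q-S(q))/2\}$. By (5),
$$\frac d{dt}\|c\|^2\le\|\Phi(c)\|^2-\|c\|^2\le S(\|c\|^2)+\epsilon-\|c\|^2.$$
This is at most $-\epsilon$ whenever $\|c\|^2\ge q$. So $\|c\|^2\le q$ on $[t_0,T]$, for some $t_0$ independent of $N$.

The lower bound comes from overlaps between different times. If $X,Y$ are centred and jointly Gaussian with covariance $m\ge0$, then $\mathbb E\phi(X)\phi(Y)\ge0$. If both variances are also at most $q$, then
$$\mathbb E\phi(X)\phi(Y)\ge C_\phi(q)-C_{\phi'}(q)(q-m).\tag{9}$$
Both facts are proved in Appendix A. Writing $\Phi_u=\Phi(c(u))$, we have
$$c(s)=e^{t-s}c(t)+\int_t^s e^{u-s}\Phi_u\,du.\tag{10}$$

First, all overlaps $\langle c(s),c(s')\rangle$ on $[0,T]$ are nonnegative. Indeed, $\gamma(t)=\min_{u,u'\le t}\langle\Phi_u,\Phi_{u'}\rangle$ is continuous and initially positive. If $\gamma(t)\ge0$, then (10) and $c(0)\perp\Phi_u$ make all overlaps up to time $t$ nonnegative. By (5), this forces $\gamma(t)\ge b-\epsilon>0$, so $\gamma$ never reaches zero.

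For $t\ge t_0$, set
$$d(t)=\max_{t\le s,s'\le T}\big(q-\langle c(s),c(s')\rangle\big)\in[0,q].$$
Since $S(q)\ge\Delta=q-\eta$ and $\mu C_{\phi'}(q)\le\rho^2$, Eqs. (5) and (9) give
$$\langle\Phi_u,\Phi_{u'}\rangle\ge q-2\eta-\rho^2d(t)\qquad(t\le u,u'\le T).$$
For $s\ge t+L$, Eq. (10) places $c(s)$ within $O(e^{-L})$, in the norm $\|\cdot\|$, of a convex combination of these $\Phi_u$. For a large constant $L$, it follows that
$$d(t+L)\le\rho^2d(t)+3\eta.$$
After a bounded number of iterations, $d\le4\eta/(1-\rho^2)=\delta/2$. Hence $\big|\|c\|^2-\Delta\big|\le\delta/2$ on $[t_1,T]$, with $t_1$ independent of $N$.

### B. The motion stops

The velocity $w=\dot c$ obeys $\dot w=-w+D\Phi(c)w$. On $[t_1,T]$, Eq. (7) gives
$$\frac d{dt}|w|\le-(1-r)|w|+\text{negligible}.$$
As $|w(t_1)|=O(\sqrt N)$, the velocity at time $T$ is negligible. So is $\Phi(\bar c)-\bar c$.

It remains to pass from time $T$ to infinite time. With $M=D\Phi(\bar c)$, define the norm
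$$|v|_*=\max_{0\le i<k}(r')^{-i}|M^iv|.$$
By (8), and because $\sqrt{N+1}\,(r/r')^k\le1$ for large $N$,
$$|v|\le|v|_*\le\sqrt{N+1}\,|v|,\qquad |Mv|_*\le r'|v|_*.$$
On the ball $|c-\bar c|_*\le1/N$, the operator norm of $D\Phi(c)$ for $|\cdot|_*$ is therefore at most $r'+O(N^{-1/2})\le\theta$. The centre moves negligibly, so $\Phi$ maps this ball into itself and is a contraction there.

Its fixed point $c_*$ is negligibly far from $\bar c$, and hence from $c(T)$. Within the ball, (4) gives
$$\frac{d^+}{dt}|c-c_*|_*\le-(1-\theta)|c-c_*|_*.$$
The trajectory therefore stays in the ball and converges exponentially to $c_*$.

Put $h_*^{\rm a}=Bc_*$. The nonzero eigenvalues of $D\Phi(c_*)$ are those of $[\phi'(h_*^{\rm a})]J^{\rm a}$, which is similar to $\mathcal D_{\rm a}+I$. They have modulus at most $\theta$. Finally, Lemma 1 at $\bar c$ gives the Gaussian empirical distribution, since $\delta$ can be taken arbitrarily small. This proves (a).

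## V. Properties of the resting states

### A. An attracting continuum

Since $\mathcal D_{\rm a}$ is invertible at $h_*$, the implicit function theorem describes the nearby fixed points as an analytic graph $h^{\rm a}=H(h^{\rm f})$. Along it, the full Jacobian is
$$\begin{pmatrix}\mathcal D_{\rm a}&J^{\rm f}[\phi'(h^{\rm f})]\\0&0\end{pmatrix}.$$
Its kernel is the tangent space of the graph. Its remaining eigenvalues are those of $\mathcal D_{\rm a}$, which stay in the open left half-plane near $h_*$.

Choose a positive definite $Q$ with $Q\mathcal D_{\rm a}+\mathcal D_{\rm a}^{T}Q=-I$ at $h_*$. This expression remains below $-I/2$ nearby. Since $h^{\rm f}$ is conserved, $y^TQy$ decays exponentially for $y=h^{\rm a}-H(h^{\rm f})$. Every nearby trajectory thus converges to the point of the graph with its own frozen coordinates. This proves (b).

### B. Consistency with the gates

The fixed points in (a) and (c) are nonzero and independent of $W$. Given $J$ and such a point $h$, the entries of $Wh$ are independent, symmetric and almost surely nonzero. They reproduce the chosen split with probability exactly $2^{-N}$, so conditioning on this event leaves the law of $(J,h)$ unchanged. On the event, (1) and (2) coincide near $h$. This is the first half of (e).

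For the second half, we let one saturated neuron hold the gates. Take $1<g<g_c(1/2)$ and $\Delta=C_\phi(\Delta)>0$. Start from
$$h_1(0)=-N^3\operatorname{sign}W_{11},\qquad h_i(0)\sim\mathcal N(0,\Delta)\ \text{ independently for } i\ge2.$$
Choose the split $\sigma_i=\Theta(W_{i1}h_1(0))$. Neuron 1 is frozen. The other $\sigma_i$ are fair coins, independent of $J$ and of the remaining initial values. Because $\phi$ is bounded, the limits in probability are $\mu=1/2$ and $b=C_\phi(\Delta)/2$. Conditioning on the split and the frozen values, we can apply (a) and (b) to (2).

With probability tending to one, $|W|\le3$, $\min_i|W_{i1}|\ge N^{-2}$, and $(h_2,\dots,h_N)$ has norm $O(\sqrt N)$ at all times. Then
$$(Wh(t))_i=W_{i1}h_1(0)+O(\sqrt N),\qquad |W_{i1}h_1(0)|\ge N.$$
No gate ever switches, so this trajectory solves (1). This proves (e).

## VI. Discussion

The mean-field equation and the stability criterion of [1,4] are two instances of Lemma 1. The proof needs no limiting stochastic process, resolvent or circular law, and it establishes the fixed point that the original derivation assumes. We know of no earlier rigorous proof. Appendix A of [1] records the spectral edge as $\rho^2-1$. The value $\rho-1$ found here agrees with the disc in [4] and gives the same threshold.

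The tools have a history. Revealing a Gaussian matrix along an iteration is the conditioning method of Bolthausen [5] and Bayati and Montanari [6], and formulations for matrix–vector queries appear in [7,8]. The closest precursor of Lemma 1 is the work of Li and Wei [9], who control adaptive Gaussian combinations over polynomially many iterations. The net argument is the one familiar from Milman's proof of Dvoretzky's theorem. Section IV A is a continuous-time relative of the overlap recursions in [2,5], and finishing with a local argument parallels Celentano, Fan and Mei [10]. Bounding a spectral radius through powers goes back to Geman [11], who used moment counting. The saving here comes from letting one probe carry the state, the velocity and the Jacobian powers.

For sharpness, the conditioned ensemble is the one used in Kac–Rice counts of equilibria [12,13]. Arnoldi lengths have been used to bound spectral radii from below by Han [14]. The principle that a Gaussian polynomial is rarely much smaller than its gradient is due to Kane [15].

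The threshold $g_c$ concerns typical frozen populations. By (a), a more saturated one still stabilises the network somewhat above $g_c$. The initial state in Sec. V B is special, and convergence through repeated gate switching remains unproved. We have not treated the curvature calculations or the variant networks of [1].

## VII. Materials and methods

**Standard probabilistic facts.** We use the following three.

1. *Bernstein's inequality* [16]. If $X_1,\dots,X_n$ are i.i.d. with $\mathbb Ee^{|X_1|/L}\le2$, their average is within $\epsilon$ of its mean except with probability $2e^{-\kappa n}$, where $\kappa=\kappa(\epsilon,L)>0$.
2. *Gaussian operator norm* [16]. An $n\times m$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt m+t$ except with probability $2e^{-\kappa t^2}$, for an absolute $\kappa>0$.
3. *Gaussian differentiation (Price's formula).* For a centred Gaussian pair and smooth $F$ with bounded derivatives, the derivatives of $\mathbb EF(X,Y)$ with respect to $\operatorname{Cov}(X,Y)$ and $\operatorname{Var}Y$ are $\mathbb EF_{xy}$ and $\frac12\mathbb EF_{yy}$.

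**Mean-field integrals.** Appendix A proves (9) and part (d).

**Time discretisation.** Appendix B constructs the probe used in Sec. IV.

**Spectral edge.** Appendix C proves part (c).

## Appendix A: Mean-field integrals

### 1. The overlap inequality

When $m\ge0$, the function $\mathbb E[\phi(X)\mid Y]$ is odd and nondecreasing in $Y$. Hence $\mathbb E\phi(X)\phi(Y)\ge0$ and $\mathbb E\phi(X)\phi''(Y)\le0$. The same holds with $X$ and $Y$ exchanged.

By Price's formula, raising both variances to $q$ cannot increase $\mathbb E\phi(X)\phi(Y)$. Then raising the covariance from $m$ to $q$ increases it at rate $\mathbb E\phi'(X)\phi'(Y)\le C_{\phi'}(q)$. The final value is $C_\phi(q)$, which proves (9).

### 2. The interval of gains

Put $s=g\sqrt\Delta$, $Y=sZ$ and $\tau=\tanh Y$. The equation $\Delta=C_\phi(\Delta)$ reads $g^2=s^2/\mathbb E\tau^2$. Since $\tanh(y)/y$ decreases with $|y|$, this is an increasing bijection from $s\in(0,\infty)$ to $g\in(1,\infty)$.

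Gaussian integration by parts gives
$$\frac{\rho^2}{\mu}=\frac{s^2\,\mathbb E\operatorname{sech}^4Y}{\mathbb E\tau^2}=\frac{\mathbb E[Y(\tau-\tau^3/3)]}{\mathbb E\tau^2}.$$
This is the average, under the density proportional to $\tanh^2(y)\,e^{-y^2/2s^2}$, of
$$f(Y)=\Big(1-\frac{\tau^2}3\Big)\frac{\operatorname{artanh}\tau}{\tau}=1+\sum_{j\ge2}\frac{4(j-1)}{3(4j^2-1)}\tau^{2j}.$$
The function $f$ increases strictly with $|Y|$, from $1$ to $\infty$. The derivative of its average is $s^{-3}\operatorname{Cov}(f(Y),Y^2)>0$, with the covariance taken under the same density. The average tends to $1$ as $s\to0$ and to $\infty$ as $s\to\infty$. This proves (d).

## Appendix B: Following the trajectory with a probe

Divide $[0,T]$ into $\lceil TN^{2/3}\rceil$ equal steps. On each step, replace the solution started from the previous endpoint $a_0$ by its Taylor polynomial of degree $\nu=\lceil\log^3N\rceil$. The coefficients satisfy
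$$(j+1)a_{j+1}=-a_j+\text{coefficient of }t^j\text{ in }\Phi(a_0+\dots+a_jt^j).$$
The last term is determined by $Ba_0,\dots,Ba_j$. All the coefficients, followed by the final endpoint $\bar c$, therefore form a probe of length $O(N^{2/3}\log^5N)$.

Suppose $|B|\le3$ and $\|a_0\|\le R$. On the complex ball $|c-a_0|\le1/(3g)$, every argument of $\tanh$ has imaginary part at most $1<\pi/2$ in modulus. The vector field is holomorphic there, with norm $O(\sqrt N)$. The solution is consequently holomorphic, and stays in the ball, for $|t|<\kappa N^{-1/2}$. Cauchy's estimate gives
$$|a_j|\le(3g)^{-1}(\sqrt N/\kappa)^j\qquad(j\ge1).$$

On a step of length at most $N^{-2/3}$, the errors in position and velocity are thus at most $2^{-\nu}$ for large $N$. The real vector field is $(1+3g)$-Lipschitz. By Grönwall's inequality, the accumulated errors are $O(Ne^{(1+3g)T}2^{-\nu})$, which is negligible. Inductively, this also keeps every endpoint within $\|a_0\|\le R$.

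## Appendix C: The spectral edge

Put $u=(\phi(h^{\rm a}),\phi(h^{\rm f}),0)$, so that $\|u\|^2\to\Delta$. In the ensemble of part (c), $Bu=h^{\rm a}$, while $B$ keeps its original Gaussian law on $u^\perp$. Let $P=[\phi'(h^{\rm a})]$ and $M=D\Phi(u)$. We must show that the largest real part of an eigenvalue of $PJ^{\rm a}$ tends to $\rho$. All estimates below hold with probability tending to one.

**Upper bound.** Begin a probe with $u/\|u\|$. Its image is a standard Gaussian vector multiplied by $\sqrt\Delta/\|u\|=1+o(1)$, and later orthonormal directions have fresh Gaussian images. The proof of Lemma 1 applies with one coordinate of $y,y'$ rescaled by this factor. Lemma 2 then bounds the spectral radius by $\rho+o(1)$.

For the lower bound, we first show that any deterministic real monic polynomials $p$ of degree $m\asymp\log^2N$ satisfy
$$\max_{\lambda\in\operatorname{spec}(PJ^{\rm a})}|p(\lambda)|^{1/m}\ge\rho-o(1).\tag{11}$$
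Put $F=\operatorname{tr}p(PJ^{\rm a})$.

**The gradient of $F$ is large.** Let $v_1=u/|u|$. Let $\ell_jv_{j+1}$ be the component of $Mv_j$ orthogonal to $v_1,\dots,v_j$, with $|v_{j+1}|=1$ and $\ell_j\ge0$. Since $Mv_1$ vanishes on the frozen coordinates,
$$\ell_1\ge|Ph^{\rm a}|\,|\phi(h^{\rm f})|/|u|^2,$$
which is bounded away from zero.

For $j\ge2$, $Bv_j$ is a fresh Gaussian vector. Given the past, $|Mv_j|^2$ has mean $\operatorname{tr}P^2/N\to\rho^2$ and variance $O(1/N)$. The projection of $Mv_j$ on the earlier directions has mean square at most $g^2j/N$. Chebyshev's and Markov's inequalities give $\ell_j=\rho+o(1)$ uniformly for $2\le j\le m$.

The vector $p'(M)Mv_1$ has component $m\ell_1\cdots\ell_m$ along $v_{m+1}$. It also equals $\big(p'(PJ^{\rm a})Ph^{\rm a}/|u|,0,0\big)$. Now $|h^{\rm a}|/|u|\to1$, and $p'(PJ^{\rm a})P$ is the transposed gradient of $F$ with respect to $J^{\rm a}$. Therefore $|\nabla F|^{1/m}\ge\rho-o(1)$.

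**$F$ is not much smaller than its gradient.** Given $h$, the rows of $J^{\rm a}$ are independent Gaussians with covariance at least $|\phi(h^{\rm f})|^2I/(N|u|^2)$. Any entry $x$, given all the others, therefore has density $O(\sqrt N)$.

As a function of $x$, $F$ is a polynomial of degree at most $m$. Unless it vanishes identically, $\partial_xF/F=\sum_l(x-x_l)^{-1}$, summed over its roots. So $|\partial_xF|>N^4|F|$ requires $x$ to lie within $mN^{-4}$ of a root, which has probability $O(m^2N^{-7/2})$. A union bound over the entries gives
$$|\nabla F|\le N^5|F|\le N^6\max_\lambda|p(\lambda)|.$$
Since $N^{6/m}\to1$, Eq. (11) follows.

**Choice of polynomial.** Fix $0<a<s<\rho$ and let $\Omega=\{|z|\le\rho,\ \operatorname{Re}z\le a\}$. On the circular arc of $\partial\Omega$, the series
$$\sum_{j\ge1}(s/z)^j=\frac{s}{z-s}$$
converges uniformly and has strictly negative real part. So does some partial sum $G$. For small $\beta>0$, we then have $|1+\beta G|<1$ on a neighbourhood of the arc.

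For a large fixed $d$, the function $p_0(z)=z^d(1+\beta G(z))$ is a real monic polynomial with $|p_0|<\rho^d$ on $\Omega$. The second factor ensures this near the arc, and the power $z^d$ ensures it elsewhere. By compactness, $|p_0|^{1/d}\le\rho_1<\rho$ on a neighbourhood of $\Omega$.

Apply (11) to $p=p_0^k$. Some eigenvalue lies outside that neighbourhood. Its modulus is at most $\rho+o(1)$, so its real part exceeds $a$. As $a<\rho$ was arbitrary, part (c) follows. ∎
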